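# Stable Dependence and the Cost of Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The stable independences of a directed perfect map are the separations of its moral graph, and the junction tree algorithm is exponential in the treewidth of that graph. We show that large treewidth makes exact inference hard even when the graph and the probabilities are fixed and only the likelihood evidence varies. We assume positive rational tables, bounded numbers of parents and values per variable, and dependence of moral neighbours given every configuration of the other variables. The number of children is unrestricted. If such a network has $n$ variables and treewidth at least $n^\varepsilon$, then any circuit for inference in it solves, with polynomial overhead, the independent set problem on $n^\delta$ vertices. Here $\delta>0$ depends only on $\varepsilon$ and the two bounds. The proof rests on a new structure theorem for graphs of polynomial treewidth. We also show that inference can be easy if dependence is required in only some configuration.

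## 1 Introduction

An independence statement is stable if no further observation can destroy it. De Waal and Van der Gaag [19] identified the stable statements of a directed perfect map by a criterion called strong d-separation, and proved that this criterion is transitive. They closed with two questions: which topological properties follow from stability, and what do these properties mean for inference? Strong d-separation amounts to separation in the moral graph, so the junction tree algorithm [16] already exploits it. What is left to decide is whether a network whose stable independences give no small junction tree can be fast for some other reason.

Known lower bounds do not decide this. Chandrasekaran, Srebro and Harsha [7] and Kwisthout, Bodlaender and Van der Gaag [15] proved conditional hardness on prescribed graphs of large treewidth, but their reductions choose the numerical parameters. Closer to our setting, Amarilli and Monet [1] vary only the weights of single variables, for the particular constraints that define matchings and edge covers. In an application the graph and the tables are both given. They are compiled once, at any cost, and afterwards only the evidence changes [11].

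In this paper we prove a lower bound for each such network separately. We consider networks with positive rational tables and with bounded numbers of parents and values per variable. We assume that neighbours in the moral graph are dependent given every configuration of the remaining variables. For a perfect map, this holds whenever there is no context-specific independence [5]. We show that, if the moral graph has treewidth at least $n^\varepsilon$, then a circuit for exact inference under likelihood evidence yields a circuit for the independent set problem on $n^\delta$ vertices. Under a standard hypothesis on circuit size, and for table entries of polynomial length, such networks therefore admit circuits of size $2^{n^{o(1)}}$ exactly when their treewidth is $n^{o(1)}$.

The main obstacle is that evidence can remove a variable from the moral graph, but not an individual edge. We thus have to work with induced subgraphs. For bounded degree, Korhonen [14] showed that large treewidth forces a large grid as an induced minor. This fails for sparse graphs of unbounded degree [17], and a variable in a Bayesian network may have many children. Chudnovsky, Hajebi and Spirkl [9] studied further obstructions, called constellations, in which many vertices have neighbours on many paths. Chudnovsky, Codsi, Fischer and Lokshtanov [8] proved subpolynomial treewidth for graphs of bounded clique number that exclude a fixed wall and a fixed complete bipartite graph as induced minors. A hardness proof needs obstructions of polynomial size, and moral graphs may have large cliques. We show that a moral graph of polynomial treewidth, arising from bounded in-degree, contains one of three obstructions of polynomial size. We then show that evidence can turn each of them into a hard instance.

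In Section 2 we relate strong d-separation to inference. In Section 3 we prove the structure theorem for sparse graphs, and in Section 4 we extend it to moral graphs. In Section 5 we study the effect of evidence along paths. Section 6 contains the main theorem. In Section 7 we apply it to network compilation and examine its assumptions. Section 8 concludes.

## 2 Strong d-separation revisited

A *network* consists of an acyclic digraph $G$ on a set $V$ of $n$ variables and a conditional probability table for each variable. The product of the tables is the distribution $P$. Each variable has at most $d$ parents and between two and $q$ values. All table entries are positive rationals whose numerators and denominators have at most $b$ bits. We treat $d$, $q$ and the exponent $\varepsilon\in(0,1]$ as constants, and take $n$ to be large in terms of them.

The *family* of a variable consists of that variable and its parents. The *moral graph* $G^m$ joins any two variables that share a family. A set $Z$ *strongly d-separates* $X$ and $Y$ if every chain between them has a variable from $Z$ at which its arcs do not meet head-to-head [19].

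**Lemma 2.1 (Moral separation)** *For disjoint $X,Y,Z\subseteq V$, the set $Z$ strongly d-separates $X$ and $Y$ if and only if it separates them in $G^m$.*

*Proof.* Suppose that a chain from $X$ to $Y$ meets $Z$ in head-to-head variables only. No two of these are consecutive, so each can be bypassed by a moral edge.

Conversely, take a shortest path from $X$ to $Y$ in $G^m-Z$. Replace each edge $uv$ that is not an arc by $u\to c\leftarrow v$. As the path has no chords, the inserted variables are distinct and lie off the path. The resulting chain meets $Z$ in head-to-head variables only. □

For a perfect map, $G^m$ thus describes the stable part of the independence relation. We call its treewidth the *width* of the network. The ends of a moral edge of a perfect map are dependent given some configuration of the other variables. We require this of all configurations.

**Definition 2.2 (Stable dependence)** *A network is* stably dependent *if, for each edge $uv$ of $G^m$ and each configuration $z$ of $V\setminus\{u,v\}$, the matrix $P(x_u,x_v,z)$ has rank at least two.*

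On any digraph almost all tables give stable dependence. Indeed, each of the finitely many conditions fails only on the zero set of a nonzero polynomial, as is seen by making all tables but one uniform. We shall not need $G$ to be a perfect map.

*Likelihood evidence* $\lambda$ gives a weight $\lambda_v(s)$ to each value $s$ of each variable $v$. An ordinary observation gives weight 1 to one value and 0 to the others. Inference is the evaluation of the network polynomial [11]

$$\Phi(\lambda)=\sum_x P(x)\prod_{v\in V}\lambda_v(x_v).$$

Posterior probabilities are ratios of values of $\Phi$.

**Definition 2.3 (Inference circuit)** *An* inference circuit *for a network is a Boolean circuit that receives integer weights between $0$ and $(nb)^{10}$, in binary, and returns $\Phi(\lambda)$ as a fraction in lowest terms.*

The circuit may depend on the network in any way. For width $w$, the junction tree algorithm gives an inference circuit of size $q^{w}(nb)^{O(1)}$.

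## 3 Grids and links in sparse graphs

In this section $H$ is an undirected graph. The *density* of a graph is its number of edges divided by its number of vertices. A graph is *$\Delta$-degenerate* if each subgraph has a vertex of degree at most $\Delta$. It then has an acyclic orientation with out-degrees at most $\Delta$. A graph that is not $\Delta$-degenerate has a subgraph of density greater than $\Delta/2$. An *induced minor* is obtained by deleting vertices and contracting edges.

Two sets of vertices *touch* if they intersect or are joined by an edge. The *touching graph* of a collection of sets, in which repetitions are allowed, joins the members that touch. We use four facts, in which $C$ is an absolute constant.

**G1:** A graph of density $a$ has treewidth at least $a$.

**G2:** If connected sets cover each vertex of $H$ at most $c$ times, then their touching graph $T$ satisfies $\mathrm{tw}(T)+1\le c\,(\mathrm{tw}(H)+1)$.

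**G3:** Treewidth at least $Ck^{10}$ forces the $k\times k$ grid as a minor [10]. For maximum degree $\Delta$, treewidth at least $C(k^{10}+2^{\Delta^5})$ forces it as an induced minor [14].

**G4:** Density at least $Cm^2$ forces a subdivision of $K_m$ as a subgraph [3].

Fact G1 is elementary. Fact G2 follows by replacing each bag of a tree decomposition by the sets that meet it.

**Definition 3.1 (Link system)** *A* link system *in $H$ consists of a set $X$ of vertices, called* hubs, *a simple graph $\Gamma$ on $X$, and for each edge $xx'$ of $\Gamma$ an induced path in $H-X$, called its* link, *such that*

- *the only neighbour of $x$ on the link is its first vertex, and the only neighbour of $x'$ is its last vertex;*
- *different links do not touch.*

*The density of the system is that of $\Gamma$. A link is* short *if it is a single vertex adjacent to no hubs but $x$ and $x'$. It is* spaced *if each of its subpaths with at most $\ell=11$ vertices is adjacent to at most one hub.*

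Hubs may be adjacent to each other, and a spaced link may pass neighbours of all the hubs. Spaced systems are a variant of the constellations of [9].

The next lemma is the central combinatorial step. Sampling paths from a routing, as we do in its proof, is an idea used by Grohe and Marx [13].

**Lemma 3.2 (Thinning)** *For each $\varepsilon>0$ there are constants $\delta>0$ and $c$ with the following property for large $n$. Let $H$ be $n^\delta$-degenerate, with at most $n$ vertices and treewidth at least $n^\varepsilon$. Then $H$ contains*

a. *a link system of density at least $n^{10\delta}$, or*

b. *a collection of paths whose touching graph has treewidth at least $n^\delta$, such that each vertex of their union $U$ touches at most $c$ of the paths and $H[U]$ is $3c$-degenerate.*

*Proof.* We put

$$k=\lfloor n^{\varepsilon/11}\rfloor,\quad B=k^{1/10},\quad J=\lceil 500/\varepsilon\rceil,\quad A=B^{1/(4J)},\quad \theta_j=B^4A^{-4j}.$$

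Then $\theta_j\ge B^3$ for $0\le j\le J$. We choose $\delta>0$ with $n^{11\delta}\le A$, and orient $H$ with out-degrees at most $\Delta=n^\delta$.

*The routing.* By G3, $H$ has a $k\times k$ grid minor. Choose a terminal in each diagonal branch set. For all $i,j$, join terminal $i$ to terminal $j$ by a path $P_{ij}$. The *load* of a vertex is the number of these $k^2$ paths that contain it. Routing along row $i$ and column $j$ gives loads at most $2k$.

Let $\mathcal P_0$ be a routing that minimises $\sum_v\beta^{\mathrm{load}(v)}$, where $\beta=2^{1/k}<2$. The sum is at most $4n$, so all loads are at most $\mu=k\log_2(4n)$. By minimality the paths are induced.

On any one path, a vertex $v$ has at most three neighbours whose load is at least its own. Otherwise $v$ is off the path, and a shortcut through $v$ removes two such vertices. This changes the sum by at most $(\beta-1)\beta^{\mathrm{load}(v)}(1-2/\beta)<0$.

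All paths below are subpaths of paths of $\mathcal P_0$. The degeneracy in b is therefore a consequence of the bound $c$: in any subset of $U$, a vertex of least load has at most $3c$ neighbours.

*Heavy vertices.* A path *sees* a vertex $h$ if $h$ is an out-neighbour of one of its vertices. We shall construct collections $\mathcal P_j$ that cover each vertex at most $\mu$ times. Consider such a collection, with $N$ paths, and write $\theta=\theta_j$.

As long as some new vertex is seen by at least $\theta\mu$ of the current paths, declare it *heavy* and delete it from all paths, splitting them. Call the final paths *fragments*. Let $K$ be the number of heavy vertices. Let $I$ count the pairs of a fragment and a heavy vertex that it sees.

Each deletion adds at most $\mu$ paths and destroys at most $\mu\Delta$ instances of seeing. Hence there are at most $N+\mu K$ fragments, and

$$I\ge(\theta-\Delta)\mu K\ge\theta\mu K/2.\tag{1}$$

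A vertex that is not heavy touches at most $\theta\mu+(\Delta+1)\mu\le2\theta\mu$ fragments. We call $\mathcal P_j$ *crowded* if $I>BN$.

*The first collection.* Suppose that $\mathcal P_0$ is not crowded. By (1), a uniformly random path of $\mathcal P_0$ contains a heavy vertex with probability at most $2B^{-3}$. The probability that it contains none and touches a given non-heavy vertex is at most $2\theta_0\mu/k^2\le B^{-3}$.

Label the vertices of a grid of side $\lfloor B\rfloor$ independently and uniformly from $\{1,\dots,k\}$. For each grid edge, with labels $i$ and $j$ in a fixed order, take $P_{ij}$. With probability at least $1-4/B$, none of these paths contains a heavy vertex.

The grid edges split into four matchings of at most $B^2$ edges, and the paths of one matching are independent. The probability that some non-heavy vertex touches $r$ paths of one matching, all without heavy vertices, is at most $4nB^{-r}$. For a large constant $r$, there is thus an outcome in which each vertex of the union touches at most $4r$ paths. Its touching graph contains the line graph of the grid and has treewidth $\Omega(B)$. This gives b.

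*Refining a crowded collection.* Suppose that $\mathcal P_j$ is crowded. By (1) it has at most $2I/B$ fragments. Walk along each fragment, and cut off a piece as soon as that piece sees at least $A$ heavy vertices. Let $\mathcal P_{j+1}$ consist of these pieces.

A piece sees at most $A+\Delta\le2A$ heavy vertices. The discarded remainders account for at most $2AI/B\le I/2$ of the pairs counted by $I$. Hence

$$|\mathcal P_{j+1}|\ge \frac{I}{4A}\ge\max\Big\{\sqrt B\,N,\ \frac{\theta_j\mu K}{8A}\Big\}.\tag{2}$$

Suppose that the touching graph of $\mathcal P_{j+1}$ has density less than $\theta_j\mu/A^3$. By Turán's theorem and (2), at least $A^2K/24\ge AK$ of the pieces are pairwise non-touching. Greedily assign to each of them a new pair of heavy vertices that it sees. If this always succeeds, the pairs form a graph of density at least $A$. If it fails for some piece, the pairs already assigned contain a clique on at least $A$ vertices. In both cases, shorten each piece that is used to a minimal subpath adjacent to both vertices of its pair. This gives a link system of density at least $(A-1)/2$, and hence a.

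We may thus assume that each new collection $\mathcal P_{j+1}$ has a touching graph of density at least $\theta_j\mu/A^3=A\theta_{j+1}\mu$. No collection has more than $\mu n<B^{J/2}$ paths. By (2) we therefore reach a collection $\mathcal P_j$, with $1\le j<J$, that is not crowded.

*The last collection.* This collection has at least $A\theta\mu N$ touching pairs and, by (1), at most $2N$ fragments. The number of pairs of a path of $\mathcal P_j$ and a heavy vertex touching it is at most

$$I+(2\Delta+1)\mu K\le2BN.$$

So at most $2B\mu N$ pairs of paths touch by way of a heavy vertex on one of them. At least $A\theta\mu N/2$ pairs of fragments therefore touch.

Select each fragment independently with probability $\rho=1/(2\theta\mu\sqrt A)$. Let $F$ be the number of selected fragments and $E$ the number of touching pairs among them. Let $\chi$ indicate that some non-heavy vertex touches at least $c$ of them. Then

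$$\mathbb E\big[E-F\sqrt A/16-4N^2\chi\big]\ \ge\ \rho N\sqrt A/8-4N^2nA^{-c/2}.$$

Since $N$ and $1/\rho$ are at most $n^2$, the right-hand side is positive for a large constant $c$. In an outcome with positive value we have $\chi=0$, because $E<4N^2$. Its touching graph has density greater than $\sqrt A/16$. By G1 this gives b. □

Next we improve the link systems of case a.

**Lemma 3.3 (Spacing)** *Let $H$ be $\Delta$-degenerate, $\Delta\ge1$, with a link system of sufficiently large density $a\ge\Delta^{10}$. Then $H$ has a system of spaced links of density at least $a^{1/10}$, or a grid of side $\Omega(a^{1/100})$ as an induced minor.*

*Proof.* Orient $H$ with out-degrees at most $\Delta$. Discard the at most $\Delta|X|$ links that contain an out-neighbour of a hub. Each vertex of a remaining link is now adjacent to at most $\Delta$ hubs. Call a subpath of a link with at most $\ell$ vertices a *segment*. Let $\Lambda$ be the graph joining two hubs if they are adjacent to a common segment, and put $s=\sqrt a$.

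Suppose first that $\Lambda$ is $s$-degenerate, and orient it accordingly. Select hubs independently with probability $\rho=1/(4s)$, and keep those that have no selected out-neighbour in $\Lambda$. At least $a|X|/2$ remaining edges of $\Gamma$ are not in $\Lambda$. Each keeps both its ends with probability at least $\rho^2/2$. The expected number of kept hubs is at most $\rho|X|$, so some outcome has density at least $\rho a/4=s/16$. Its links are spaced.

Otherwise $\Lambda$ has at least $s|X'|/2$ edges within some nonempty $X'\subseteq X$. Drop the at most $\Delta|X'|$ of them that are edges of $H$. For each of the others choose a minimal segment adjacent to both ends. The segments touching a given one lie within $3\ell$ consecutive vertices, so there are at most $(3\ell\Delta)^2$ of them. We can thus retain $\Omega(s|X'|/\Delta^2)$ segments that are pairwise non-touching.

Select the vertices of $X'$ independently with probability $\rho=1/(2(\ell+2)\Delta)$. Keep those that have no selected out-neighbour in $H$. Keep a segment if its two hubs are kept and no other hub adjacent to it is selected; this has probability at least $\rho^2/2$. The kept hubs and segments induce a subdivision of a simple graph, with every edge subdivided. In some outcome that graph has density $\Omega(s/\Delta^3)\ge a^{1/10}$. All its minors are induced minors of $H$, since an edge can be removed by deleting its segment. Now apply G1 and G3. □

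We now apply Lemma 3.2 repeatedly. The device of contracting stars and then restoring three leaves of each is taken from [4, 14]. What Lemma 3.2 adds is that the contraction preserves polynomial treewidth, however large the stars are.

**Theorem 3.4 (Sparse graphs)** *For each $\varepsilon>0$ there is a $\delta>0$ with the following property for large $n$. Every $n^\delta$-degenerate graph with at most $n$ vertices and treewidth at least $n^\varepsilon$ has a grid of side at least $n^\delta$ as an induced minor, or a system of spaced links of density at least $n^\delta$.*

*Proof.* In this proof, *large* means at least $n^\eta$ for some $\eta>0$ that depends only on $\varepsilon$. We apply Lemma 3.2 a bounded number of times, to induced subgraphs. If case a ever occurs, Lemma 3.3 finishes the proof. We assume that case b always occurs.

By G2, the first application gives a $3c$-degenerate induced subgraph of large treewidth. Its edges split into $3c$ forests. By the parity of depth, they then split into $6c$ forests of stars. We treat these in turn.

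Apply Lemma 3.2 to the current induced subgraph, obtaining paths with union $U'$ and a constant $c'$. In the graph induced by $U'$, contract each component of the current star forest. A path that meets a star touches its centre, so each contracted vertex meets at most $c'$ paths. By G2 the contracted graph has large treewidth. By G3 it contains a subdivision of a large wall, that is, of a hexagonal grid. This subgraph has maximum degree three.

For each edge of this subgraph choose an edge of the uncontracted graph that realises it. Keep only the ends of the chosen edges and the centres of the stars. The graph induced by the kept vertices has the wall as a minor, and so has large treewidth. In it, the current star forest has maximum degree at most three.

After $6c$ rounds we have an induced subgraph of large treewidth and maximum degree at most $18c$. By G3 it has a large grid as an induced minor. We take $\delta$ smaller than all exponents encountered. □

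## 4 Properties of moral graphs

A bound on the number of parents does not make the moral graph degenerate. For example, giving each pair of roots a common child makes the roots a clique. In such a situation the children themselves supply links.

**Lemma 4.1 (Dense moral graphs)** *For each $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$, if $G^m$ has a subgraph of density at least $n^\varepsilon$, then it has a system of short links of density at least $n^\delta$.*

*Proof.* Put $J=\lceil3/\varepsilon\rceil$, $A=n^{\varepsilon/(2J)}$ and $B_j=n^\varepsilon/A^j$. Then $B_j\ge n^{\varepsilon/2}$ for $j\le J$. By assumption some set $S_0$ induces density at least $B_0$.

Suppose that $S_j$ induces density at least $B_j$. At most $d^2|S_j|$ of its edges lie in the family of a member of $S_j$. Each other edge joins two parents of a variable outside $S_j$, and each such variable accounts for at most $d^2$ edges. There is thus a set $Y$ outside $S_j$, with

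$$|Y|\ge B_j|S_j|/(2d^2),$$

whose members can be assigned distinct pairs of their parents in $S_j$. Put $S_{j+1}=S_j\cup Y$.

This growth cannot occur $J$ times among $n$ variables. So for some $j<J$ the set $S_{j+1}$ induces density less than $B_{j+1}$. Since $|S_{j+1}|\le2|Y|$, at least half of the members of $Y$ have at most $8B_{j+1}$ neighbours in $S_{j+1}$. Discard the others.

Select hubs from $S_j$ independently with probability $\rho=1/(16B_{j+1})$. Call $y\in Y$ *active* if its pair is selected. Keep an active $y$ if none of its other neighbours is selected or active. Given that $y$ is active, each other neighbour is selected or active with probability at most $\rho$, because the pairs are distinct. Hence $y$ is kept with probability at least $\rho^2/2$. The kept variables are short links, and some outcome has density at least $A/(128d^2)$. □

**Theorem 4.2 (Moral graphs)** *For each $\varepsilon>0$ there is a $\delta>0$ with the following property, for fixed $d$ and large $n$. Let $G$ be an acyclic digraph with $n$ vertices and in-degrees at most $d$. If $G^m$ has treewidth at least $n^\varepsilon$, then it contains*

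- *a grid of side at least $n^\delta$ as an induced minor, or*
- *a system of spaced links of density at least $n^\delta$, or*
- *a system of short links of density at least $n^\delta$.*

*Proof.* Let $\delta'$ be given by Theorem 3.4. If $G^m$ is $n^{\delta'}$-degenerate, apply that theorem. Otherwise apply Lemma 4.1 with exponent $\delta'/2$. □

## 5 Evidence along paths

From now on the network is stably dependent. We fix a reference value $0$ for each variable. Möbius inversion, applied to each table, gives

$$P(x)=P(0)\prod_C\varphi_C(x_C).$$

Here $C$ ranges over the nonempty subsets of families. The factor $\varphi_C$ equals 1 whenever a variable of $C$ has value 0. Its entries are products and quotients of table entries, and have $O(nb)$ bits.

We work with a set $U$ of variables and observe all others at 0. This leaves only the factors with $C\subseteq U$, and each such $C$ is a clique of $G^m[U]$. The *matrix of an edge* $uv$ is the product of the factors that contain both $u$ and $v$, for given values of the other variables. It has rank at least two, since the remaining factors merely rescale its rows and columns.

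We begin with a numerical counterpart of the transitivity of strong d-separation: suitable evidence carries dependence along any induced path.

**Lemma 5.1 (Transitivity)** *Let $A$ and $A'$ be positive matrices of rank at least two, with the columns of $A$ and the rows of $A'$ indexed by the same set. Then some pair of indices selects independent columns of $A$ and independent rows of $A'$. Consequently, for a sequence $A_0,\dots,A_r$ of such matrices there are diagonal matrices $D_i$ for which $A_0D_1A_1\cdots D_rA_r$ has rank at least two.*

*Proof.* Proportionality of columns of $A$ and proportionality of rows of $A'$ are equivalence relations, each with at least two classes. Take $s,s'$ that are inequivalent in the first. If they are equivalent in the second, take $s''$ outside their class in the second. Then $s''$ is inequivalent in both relations to one of $s,s'$.

If $D$ is the diagonal indicator of the pair found, then $ADA'$ is positive and has rank two. The last claim follows by induction. □

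We use this lemma in two ways. First, call a variable *plain* if it has exactly two neighbours in $U$ and these are not adjacent. The matrices of its two edges involve no third variable. By the lemma we can restrict the plain variables, one after another, to two values each, while these matrices keep rank at least two. We always do so, by means of zero weights, and rename the two values 0 and 1.

Second, suppose that each of two $2\times2$ matrices, obtained by summing out the same variables, is invertible for some weights. The product of their determinants is a nonzero polynomial of degree at most four in each weight. Both are therefore invertible for a common choice of weights in $\{1,\dots,5\}$.

Our constructions need cancellation, so we take weights in finite fields. Section 6 shows how to simulate these. A prime $p>n^2$ is *good* if it divides no numerator or denominator of a table entry, or of a nonzero rational determinant or difference used in the next three proofs. We fix a good prime $p$.

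**Lemma 5.2 (Plain paths)** *Let $A_1,\dots,A_r$, with $r\ge8$, be the edge matrices of a path of plain variables. Over $\mathbb F_p$, and over $\mathbb F_{p^2}$, every invertible $2\times2$ matrix equals $D_0A_1D_1\cdots A_rD_r$ for suitable diagonal matrices $D_i$.*

*Proof.* Up to diagonal scaling, two consecutive edge matrices are $\left(\begin{smallmatrix}1&1\\1&\alpha\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\1&\beta\end{smallmatrix}\right)$, with positive rationals $\alpha,\beta\ne1$. With $\mathrm{diag}(1,z)$ between them, their product is

$$\begin{pmatrix}1+z&1+z\beta\\1+z\alpha&1+z\alpha\beta\end{pmatrix}.$$

By positivity, at least one of $\alpha\beta-1$ and $\alpha-\beta$ is nonzero. In the first case we can make either diagonal entry the only zero entry. In the second case we can do so for either off-diagonal entry. We can thus place a single zero in a prescribed row, or in a prescribed column. The outer scalings give the other three entries arbitrary nonzero values.

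Multiply such a matrix with its zero in the first column by one with its zero in the first row. The result is an arbitrary rank-one matrix without zeros, plus an arbitrary nonzero number in one fixed position. So four edges give every invertible matrix without zeros.

Any invertible $M$ is a product $Q(Q^{-1}M)$ of two such matrices. Indeed, $Q$ need only avoid the zeros of a nonzero polynomial of degree ten. Eight edges therefore suffice. Further edges are invertible and can be compensated for. □

The factors $\varphi_{\{v\}}$ on the path are absorbed into the $D_i$. Next we consider a place where three paths meet. A *junction* is either a single variable with exactly three neighbours, all plain, or a triangle in which each variable has exactly one further neighbour, which is plain. The normal form below reflects the familiar classification of $2\times2\times2$ tensors [12].

**Lemma 5.3 (Junctions)** *Sum out the variables of a junction, and let $T(a_1,a_2,a_3)$ be the resulting function of its three plain neighbours. For suitable weights, and after an invertible linear transformation over $\mathbb F_p$ in each argument, we have*

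$$T(1,0,0)=T(0,1,0)=T(0,0,1)=1,$$

*and all other entries are zero, except possibly $T(1,1,1)$.*

*Proof.* The matrix $T(\cdot,\cdot,0)$ is invertible for some weights, by Lemma 5.1. In the case of a triangle we observe its third variable to see this. The same holds for $T(0,\cdot,\cdot)$. Choose weights in $\{1,\dots,5\}$ for which both determinants are nonzero.

The slice $T_0=T(0,\cdot,\cdot)$ is then invertible, and $T_1=T(1,\cdot,\cdot)$ is not a multiple of it. Transform the slices to the identity and a non-scalar matrix. Subtract a multiple of the first from the second to make its trace zero. By conjugation it becomes $\left(\begin{smallmatrix}0&1\\\nu&0\end{smallmatrix}\right)$ for some $\nu$. Exchanging the columns of both slices gives $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&\nu\end{smallmatrix}\right)$, as required. □

We turn to links. Let $U$ consist of the hubs and links of a system. Restrict each hub to its reference value 0 and one other value, called 1. A link is *sensitive* if, for each of its two hubs $x$, with neighbour $y$ on the link, the row $\varphi_{\{x,y\}}(1,\cdot)$ is not constant.

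The *contribution* of a link is the sum, over its variables, of the product of their weights and of all factors that involve them. It may depend on every hub. We do not remove this dependence. Instead we introduce an indeterminate $t$ and control the *order* of the contribution, that is, the least power of $t$ that occurs in it.

**Lemma 5.4 (Links)** *Consider a sensitive link between $x$ and $x'$ that is short or spaced, and let $\sigma\in\{-1,0,1\}$. There are weights on the link, in $\mathbb F_{p^2}[t]$ and of degree at most three, such that for every configuration of the hubs the contribution has order*

$$2\sigma xx'+a(x,x').$$

*Here $a$ is an affine function with bounded integer coefficients, which does not depend on the other hubs.*

*Proof.* For $\sigma=0$ we observe the whole link. Now let $\sigma=\pm1$.

*Short links.* For values $i,j\in\{0,1\}$ of the two hubs, let $\psi_{ij}$ be the product of the factors involving the link variable, as a vector indexed by its values. Group the four pairs $ij$ into classes according to proportionality of these vectors. The classes are the same modulo $p$, since nonzero $2\times2$ minors remain nonzero.

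For a class $R$ put $\kappa_R=\sum_{ij\in R}(-1)^{i+j}$. The indicator of $R$ is $\kappa_Rxx'$ plus an affine function. By sensitivity, the class of $00$ contains neither $01$ nor $10$, so its $\kappa$ is positive. The $\kappa_R$ sum to zero, so another class has negative $\kappa$. Choose $R$ with $\kappa_R\in\{\sigma,2\sigma\}$.

As $p>3$, some weight vector annihilates the vectors of class $R$ and none of the others. Add $t^{2\sigma/\kappa_R}$ to one of its coordinates. The contribution then has order $2\sigma/\kappa_R$ on $R$ and order 0 elsewhere, as required.

*Spaced links.* Let the link be $y_1,\dots,y_r$. The variables $y_1$ and $y_2$ are plain. Treat $y_1$ as a short link between $x$ and $y_2$. This gives a matrix $S(x,y_2)$ whose entries have order at most two and whose orders have the required form. It remains to pass the value of $y_2$ to $x'$.

Call a variable of the link *exposed* if it is adjacent to a hub other than $x$ and $x'$. All other variables of the link are plain. A *run* is a maximal subpath that begins and ends in exposed neighbours of one hub $h$ and contains no neighbour of another hub. By spacing, the runs divide $y_3,\dots,y_r$ into gaps of at least nine plain variables, with a gap at each end.

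Summing out a run gives a $2\times2$ matrix $M(h)$ between the plain variables on its two sides. By stable dependence, the matrices of its edges have rank at least two for both values of $h$. By Lemma 5.1 we can choose weights in $\{1,\dots,5\}$ that make $M(0)$ and $M(1)$ invertible. The matrix $M(0)M(1)^{-1}$ has a left eigenvector $u$ over $\mathbb F_{p^2}$. The line spanned by $uM(h)$ then does not depend on $h$.

Now follow the row vector that starts from $y_2=1$. By Lemma 5.2, we can choose the weights in each gap to send its line to the eigenvector of the next run. In the last gap, we send it to the line that the final edge maps to the line of $(0,1)$. The resulting matrix $Q(y_2,x')$ is invertible and has $Q(1,0)=0$, for all values of the other hubs. In particular $Q(0,0)$ and $Q(1,1)$ are nonzero.

Give $y_2$ the weights $(t^3,1)$. For $x'=0$ and for $x'=1$ the contribution is, respectively,

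$$t^3S(x,0)Q(0,0)\qquad\text{and}\qquad S(x,1)Q(1,1)+t^3S(x,0)Q(0,1).$$

Its order is that of $S(x,x')$ plus $3(1-x')$. □

## 6 Hardness in a fixed network

We can now combine the structure theorem with the constructions of the previous section.

**Theorem 6.1 (Hardness)** *For all $d$, $q$ and $\varepsilon>0$ there is a $\delta>0$ with the following property for large $n$. Consider a stably dependent network with $n$ variables, at most $d$ parents and $q$ values per variable, positive rational table entries of $b$ bits, and width at least $n^\varepsilon$. If it has an inference circuit of size $S$, then the independence number of graphs on $\lfloor n^\delta\rfloor$ vertices is computed by a Boolean circuit of size $(nb)^{O(1)}S$.*

*Proof.* We describe an algorithm that runs in time $(nb)^{O(1)}$ and calls the inference circuit. It uses advice of polynomial length that depends only on the network. Such an algorithm converts to a circuit of the stated size. We fix a grid minor or a link system as given by Theorem 4.2.

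*Finite fields.* We first count the primes that are not good. In the case of links we shall use one fixed system, whose runs give $O(n)$ determinants of $O(n^2b)$ bits. Every other number used in Lemmas 5.2–5.4 has $O(nb)$ bits. It is determined by at most six variables and a bounded number of choices of values and weights. So only $O(n^7b)$ primes above $n^2$ are excluded, over all inputs. The advice can therefore contain $n$ good primes below $(nb)^{10}$.

One call of the circuit evaluates $\Phi$ on weights in $\mathbb F_p$, represented by $0,\dots,p-1$. To handle weights in $\mathbb F_{p^2}[t]$, write $\mathbb F_{p^2}$ as a quotient of $\mathbb F_p[s]$ and lift the weights to polynomials that are linear in $s$. Then $\Phi$ has degree at most $n$ in $s$. Below it will have degree $O(n)$ in $t$. Since $p>n^2$, we obtain it by interpolation from polynomially many calls.

*A system of links.* Choose the value 1 of each hub at random among its non-reference values. Each matrix $\varphi_{\{x,y\}}$ has rank at least two, and its row 0 is constant. A link is therefore sensitive with probability at least $1/q^2$. Fix a choice for which at least this fraction of the links is sensitive.

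By G4, the sensitive links contain a subdivision of $K_m$ with $m=n^{\Omega(1)}$. Let $x_1,\dots,x_m$ be its branch vertices, and let $X$ now denote all its hubs. We observe everything outside these hubs and their links.

Let $F$ be an input graph on $\{1,\dots,m\}$. For $i<j$, write the subdivided edge as $x_i,z_1,\dots,z_r=x_j$, and put

$$f_{ij}=x_iz_1+\sum_{l=1}^{r-1}(1-z_l)z_{l+1},\qquad f=-\sum_{i=1}^m x_i+2\sum_{ij\in E(F)}f_{ij}.$$

The minimum of $f_{ij}$ over the inner hubs is $x_ix_j$. It follows that the minimum of $f$ is $-\alpha(F)$, where $\alpha(F)$ is the independence number.

Each link carries a quadratic term of $f$ with coefficient $-2$, $0$ or $2$. We realise this term by Lemma 5.4. Powers of $t$ as weights on the hubs correct the linear terms, up to a known additive constant $\kappa$. We also multiply the weight of value 1 of each hub $h$ by a number $\xi_h\in\mathbb F_p$. The factors that involve only hubs are nonzero modulo $p$. Hence

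$$\Phi=\sum_{x\in\{0,1\}^X}t^{f(x)+\kappa}\,u_x(t)\prod_{h\in X}\xi_h^{x_h},\qquad u_x(0)\ne0.$$

No power of $t$ below $\kappa-\alpha(F)$ occurs. The coefficient of that power is a nonzero multilinear polynomial in $\xi$. For random $\xi$ it is nonzero with probability at least $1-n/p\ge1/2$. There are fewer than $2^{m^2}$ input graphs, so some list of $m^2$ choices of $\xi$ contains a successful choice for each of them. We put this list in the advice, together with the weights from Lemma 5.4. The least order of $\Phi$ over the list determines $\alpha(F)$.

*A grid.* Counting the matchings of a planar cubic graph is #P-hard [20]; see also [1]. The independence number thus reduces to it in polynomial time, with oracle calls. It suffices to count the matchings of a planar cubic graph $F$ with $m$ vertices, for $m$ up to a small power of $n$.

Draw $F$ along the lines of a grid of polynomial side [18], and enlarge the drawing by a factor 12. This gives an induced subgraph of the grid that is a subdivision of $F$, with at least eleven inner vertices on each edge. We pass to the corresponding branch sets in $G^m$, which are given in the advice.

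For each edge of $F$, take a shortest path through its inner branch sets that is adjacent to the branch sets of both ends. At a vertex of $F$, connect the ends of the three paths within the union of these ends and its branch set, as follows. Take a shortest path $Q$ between two of the ends. If the third end is not on $Q$, add a shortest path from it to a variable $z$ adjacent to $Q$. Delete from $Q$ all variables strictly between the first and the last neighbour of $z$.

The resulting set $U$ induces one junction for each vertex of $F$. For each edge of $F$, the two junctions are joined by a path of at least nine plain variables. There are no other edges.

By Lemma 5.2 these paths realise arbitrary invertible matrices. We may therefore apply any invertible transformations to the arguments of the junction functions, and then identify the arguments along the edges of $F$. The weights needed are found by exhaustive search, as $p$ is polynomially bounded and each search involves a bounded number of them.

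Bring each junction into the form of Lemma 5.3. Apply $\mathrm{diag}(1,t)$, with $t\in\mathbb F_p\setminus\{0\}$, to all three arguments. Then, in the first argument, add slice 1 to slice 0. The junction function becomes

$$t\cdot[\,a_1+a_2+a_3\le1\,]+t^3R(a_1,a_2,a_3)$$

for some function $R$. So $\Phi/P(0)$ is the value at $t$ of a polynomial of degree at most $3m$. Its coefficient of $t^m$ counts, modulo $p$, the sets of edges that meet each vertex at most once. These are the matchings of $F$. Interpolation gives their number modulo $p$, and the Chinese remainder theorem gives the number itself. □

## 7 Application to network compilation

A compiler turns a network into a circuit that answers all later queries. To draw conclusions about the size of this circuit we use the following hypothesis. It is a weak form of the non-uniform exponential time hypothesis, required at all large input sizes.

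**H:** For some $\gamma>0$ and all large $m$, the independence number of graphs on $m$ vertices requires circuits of size at least $2^{m^\gamma}$.

**Corollary 7.1** *Assume H. Consider a class of stably dependent networks with bounded numbers of parents and values per variable, and with positive rational table entries of $n^{O(1)}$ bits. The class has inference circuits of size $2^{n^{o(1)}}$ if and only if its width is $n^{o(1)}$.*

*Proof.* If the width is $n^{o(1)}$, use junction trees. Otherwise there are arbitrarily large members of width at least $n^\varepsilon$, for some $\varepsilon>0$. By Theorem 6.1 these require circuits of size $2^{n^{\Omega(1)}}$. □

We close with three examples. Under H, they show that three of the assumptions cannot be dropped.

**Dependence in every configuration.** Take binary variables $h_1,\dots,h_k$ and $y_{ij}$, with $1\le i\le k$ and $0\le j\le k$. The $h_j$ and the $y_{i0}$ are uniform roots. For $j\ge1$ the parents of $y_{ij}$ are $h_j$ and $y_{i,j-1}$. It equals 1 with probability $3/4$ if both parents equal 1, and with probability $1/2$ otherwise.

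The moral graph has $K_{k,k}$ as a minor, so the width is $\Omega(\sqrt n)$. Each moral edge lies in just one family, and its ends are dependent when all other variables equal 1.

Inference is nevertheless polynomial for all likelihood evidence. The value $h_j=0$ cuts all $k$ chains just before column $j$. A configuration of the $h_j$ thus partitions the columns into intervals, and its weight is a product over these intervals. The weight of an interval is found from $k$ separate chains. Dynamic programming then sums over all partitions, as in change-point models [2].

On the other hand, Theorem 6.1 applies to every stably dependent choice of tables on the same digraph. Here it is context-specific independence that makes inference easy.

**Likelihood evidence.** Take a simple cubic graph of linear treewidth. Introduce a uniform root $x_e\in\{\pm1\}$ for each edge. For each vertex $v$, with incident edges $e,f,g$, introduce a child $y_v\in\{\pm1\}$ with table $(2+y_vx_ex_fx_g)/4$. This network is stably dependent and has linear width.

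The probability of ordinary observations is easy to compute. Unobserved children sum to one. Expand the product of the other tables as a sum over sets $W$ of vertices with observed children. Averaging over the unobserved roots cancels the term of $W$, unless $W$ is a union of components of the graph of unobserved edges. The remaining sum factorises over these components.

**The number of parents.** The distribution on $\{0,1\}^n$ proportional to $2^{(x_1+\cdots+x_n)^2}$ gives a stably dependent network on a complete acyclic digraph. Its network polynomial is a fixed linear combination of the coefficients of $\prod_v(\lambda_v(0)+t\lambda_v(1))$, and is thus easy to evaluate.

## 8 Conclusion

We showed that, for bounded in-degree, a moral graph of polynomial treewidth contains an induced grid minor or a system of short or spaced links of polynomial size. For positive, stably dependent networks with boundedly many values per variable, likelihood evidence turns each of these structures into an NP-hard computation. Under hypothesis H, the stable part of such a perfect map therefore decides whether it can be compiled into circuits of size $2^{n^{o(1)}}$.

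Our result concerns exact inference, and the exponent $\delta$ that we obtain is small. It gives no lower bound for widths that are superlogarithmic but still $n^{o(1)}$. Extending it to this range is a natural next step. The first example of Section 7 raises a further question: which refinement of treewidth governs positive networks when context-specific independence is allowed?
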